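# Maximizing Time-Decaying Influence under Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the time-varying linear threshold model, influence is weaker when it arrives later, but it is remembered forever once it has arrived. We study the discrete-time model in which received influence also fades, according to a nonincreasing memory kernel $g$. The spread is then neither monotone nor submodular, and we show that its approximability is governed by the speed of time decay. Without decay, influence maximization is NP-hard to approximate within $n^{1-\epsilon}$ for *every* nonconstant, efficiently computable rational kernel, even on acyclic graphs with uniform weights and unit delays. Exponential decay at any fixed rate removes this barrier. The greedy algorithm that ignores forgetting then loses only a factor $O(\log n)$, or $O(\sqrt{\log n})$ with unit delays, and only a constant if $g$ has a positive limit. For cascades of at most $T$ rounds, the same algorithm achieves the ratio $(1-1/e-\epsilon)\kappa^T$, where $\kappa=\sup_{0<z<1}z(1-z)\sum_j g(j)z^j\ge 1/4$. For each kernel covered by the hardness result, this ratio is optimal up to a factor $O(T^3)$ unless P = NP.

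## 1 Introduction

Influence maximization asks for at most $k$ seed vertices of a social network that activate as many vertices as possible in expectation. Kempe et al. [12] proved that the objective is monotone and submodular in the *linear threshold (LT)* model, so a greedy algorithm attains the ratio $1-1/e-\epsilon$. Ohsaka et al. [18] extended this guarantee to the *time-varying (TV) LT* model, in which an edge carries less influence the later it is used.

Both models assume perfect memory. A recommendation received a year ago still counts in full toward today's threshold. There are thus two different ways for influence to weaken, and the existing theory covers only the first.

*Time Decay.* The item itself loses its novelty. This is measured from the start of the campaign, and it is always better to reach a user earlier.

*Fading Memory.* A recommendation loses its force after it has been received. This is measured from the moment of exposure, so recommendations reinforce each other only if they arrive close together. Effects of this kind appear in the contagion model of Dodds and Watts [5]. They also appear in the empirical work of Goyal et al. [10], whose method supplied the evidence of decay in [18].

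We ask which guarantees survive when users forget. Forgetting alone, however slight, destroys essentially all of them. Time decay restores them, to an extent that depends on its speed.

### 1.1 Contributions

Let $g(j)$ be the fraction of an influence that remains $j$ rounds after its arrival, and let $g(\infty)=\lim_j g(j)$. Our bounds are expressed through

$$r(z)=1-\sum_{j\ge1}\bigl(g(j-1)-g(j)\bigr)z^j,\qquad \kappa=\max_{0\le z\le1}z\,r(z),\qquad \Pi(\rho)=\prod_{j\ge1}r(\rho^j). \tag{1}$$

- **Comparison theorem (Sect. 3):** We bound the spread with fading memory from both sides by the TV-LT spread. The bound holds on all directed graphs with independent positive integer delays, and it does not depend on the degrees.
- **Approximation guarantees (Sect. 4):** We derive ratios for the algorithm of [18]. The algorithm needs no knowledge of $g$.
- **Hardness (Sect. 5):** For every nonconstant, efficiently computable rational kernel, we prove the lower bounds in Table 1. They hold on acyclic graphs with unit delays and weights $\alpha(t)/d^-(v)$, where $d^-(v)$ is the in-degree.

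**Table 1.** Approximation ratios for unit delays and a fixed kernel as above. The factor $1-1/e-\epsilon$ is omitted.

| Decay $\alpha(t)$ | Guaranteed | NP-hard |
|---|---|---|
| $1$ | $1/n$ (trivial) | $n^{-1+\epsilon}$ |
| $1$, with horizon $T$ | $\kappa^T$ | $O(T^3\kappa^T)$ |
| $1/(t+1)$ | $n^{-O(1/\log\log n)}$ | $n^{-\Omega(1/\log\log n)}$ |
| $\rho^t$, with $\rho<1$ | $\Pi(\rho)\max\{g(\infty),\Omega_\rho(1/\sqrt{\log n})\}$ | $(1-\rho)^{-O(1)}\Pi(\rho)$ for $\rho$ near 1; any constant if $g(\infty)=0$ |

The last two rows are the reciprocal and exponential forms of decay used in the experiments of [18].

## 2 Related Work

Mossel and Roch [17] proved that submodular activation functions yield a submodular spread. Their activation probabilities depend only on the set of active neighbors. Ohsaka et al. [18] let them depend monotonically on arrival times. With fading memory, an earlier arrival can be harmful, and neither result applies.

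Gargano et al. [8] studied target set selection with a bounded memory window and fixed integer thresholds. With fixed thresholds, influence maximization is inapproximable even under perfect memory [12]. We keep uniformly random thresholds, so our lower bounds are due to forgetting. Failures of submodularity are also known for evolving networks [9] and non-progressive diffusion [3].

Li et al. [13] and Schoenebeck and Tao [20] obtained polynomial inapproximability from nearly submodular activation functions. We borrow their strategy of amplifying a weak local effect into an AND gate. Their gates rely on two neighbors being worth more than the sum of their separate effects. This never happens in our model, where activation is subadditive for fixed arrival times. Our gates use the *time* of activation instead.

Optimizing a submodular bound on a nonsubmodular objective is the sandwich method of Lu et al. [14]. The expansion of the LT spread over simple paths appears in [4, 11]. That leaky integrators can compute by detecting coincidences is familiar from spiking neural networks [15].

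## 3 Fading-Memory LT Model

### 3.1 Model Definition

Let $G=(V,E)$ be a loopless directed graph with $n\ge2$ vertices and $m$ edges. Time ranges over $\{0,1,2,\dots\}$. A *kernel* is a nonincreasing function $g$ from this set to $[0,1]$ with $g(0)=1$.

Each edge $e$ has a random delay $d_e\in\{1,2,\dots\}$, a nonincreasing weight function $q_e\ge0$, and a kernel $g_e$. We require $\sum_{e=(u,v)}q_e(0)\le1$ for every $v$. Each vertex has a threshold $\theta_v$, uniform in $(0,1]$. All delays and thresholds are independent.

Write $t_v$ for the activation time of $v$, which may be $\infty$. The seeds have $t_v=0$. The influence on $e=(u,v)$ arrives at time $t_e=t_u+d_e$, and the *potential* of $v$ is

$$y_v(t)=\sum_{e=(u,v):\,t_e\le t}q_e(t_e)\,g_e(t-t_e).$$

A nonseed vertex becomes active, permanently, at the first time $t$ with $y_v(t)\ge\theta_v$.

For a seed set $S$, let $\sigma_T(S)$ be the expected number of vertices active by time $T$, and let $\sigma(S)=\lim_T\sigma_T(S)$. Replacing every kernel by the constant 1 gives the TV-LT model, whose spreads we denote by $\bar\sigma_T$ and $\bar\sigma$. An algorithm *achieves the ratio* $R$ if it returns a set $S$ with $|S|\le k$ and $\sigma(S)\ge R\max_{|S'|\le k}\sigma(S')$.

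In Sects. 3 and 4, $g$ is any kernel with $g\le g_e$ for all $e$. The function $r$ in (1) is nonincreasing on $[0,1]$, with $1-z\le r(z)\le1$ and $r(1)=g(\infty)$. Hence $\kappa\ge1/4$, and $\Pi(\rho)>0$ for $\rho<1$. If $g$ is nonconstant, then $\kappa<1$.

### 3.2 Examples

**Example 1 (One-round memory).** If $g(j)=0$ for $j\ge1$, then $r(z)=1-z$ and $\kappa=1/4$. Every kernel dominates this one, so its guarantees hold however users forget.

**Example 2 (Windows and exponential forgetting).** Remembering for exactly $s$ rounds gives $r(z)=1-z^s$ and $\kappa=s/(s+1)^{1+1/s}$. The kernel $g(j)=\omega^j$ with $0<\omega<1$ gives $r(z)=(1-z)/(1-\omega z)$ and $\kappa=(1+\sqrt{1-\omega})^{-2}$.

**Example 3 (Loss of monotonicity and submodularity).** Take unit delays and one-round memory. Let $(a,u_1)$ and $(a,u_2)$ have weight 1, and let $(u_1,v)$ and $(u_2,v)$ have weight $1/2$. Then $\sigma(\{a\})=\sigma(\{a,u_1,u_2\})=4$, whereas $\sigma(\{a,u_1\})=\sigma(\{a,u_2\})=3.5$.

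### 3.3 Comparison with the TV-LT Model

We say that an instance has *decay factor* $\rho\in(0,1]$ if $q_e(t+1)\le\rho\,q_e(t)$ for all $e$ and $t$. Every instance has decay factor 1.

**Theorem 1.** *In an instance with decay factor $\rho$, every seed set $S$, time $T\ge1$, and $z\in(0,1]$ satisfy*

$$z^T\prod_{j=0}^{T-1}r(z\rho^j)\cdot\bar\sigma_T(S)\ \le\ \sigma_T(S)\ \le\ \bar\sigma_T(S).$$

*In particular, $\sigma_T(S)\ge\kappa^T\bar\sigma_T(S)$.*

The idea is as follows. A vertex whose inputs are scattered over many rounds can lose almost all of its activation probability. In that case, however, it tends to be activated earlier than it would be with perfect memory. If an activation at time $t$ is valued at $z^t$, the loss at one vertex is at most the factor $r(z)$. Time decay strengthens this preference for early activation by a factor $\rho$ for each remaining hop. Thus, when $\rho<1$, only the last few hops of a path lose much.

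### 3.4 Proof of Theorem 1

Call a finitely supported function $\varphi\ge0$ of time *$z$-decreasing* if $\varphi(t+1)\le z\varphi(t)$ for all $t$. Set $\varphi(\infty)=0$. For an edge $e$, define

$$\varphi_e(t)=\mathbb E\bigl[q_e(t+d_e)\varphi(t+d_e)\bigr].$$

If $\varphi$ is $z$-decreasing, then $\varphi_e$ is $z\rho$-decreasing.

**Lemma 1.** *Let $v\notin S$, and let $t'_u$ denote the activation times in $G-v$. For every $z$-decreasing $\varphi$,*

$$r(z)\sum_{e=(u,v)}\mathbb E\,\varphi_e(t'_u)\ \le\ \mathbb E\,\varphi(t_v)\ \le\ \sum_{e=(u,v)}\mathbb E\,\varphi_e(t'_u).$$

*Proof.* Run the processes on $G$ and $G-v$ with the same delays and thresholds. They agree outside $v$ through time $t_v$. Hence $t_v$ is the first time at which $y'_v$, the potential computed from the times $t'_u$, reaches $\theta_v$. Since $y'_v$ is independent of $\theta_v$,

$$\Pr[t_v\le t]=\mathbb E\max_{i\le t}y'_v(i).$$

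Put $b(i)=\sum_{e=(u,v)}q_e(i)\Pr[t'_u+d_e=i]$. The maximum is at least $y'_v(t)$ and at most the total influence received by time $t$. Therefore

$$\sum_{i\le t}g(t-i)b(i)\ \le\ \Pr[t_v\le t]\ \le\ \sum_{i\le t}b(i). \tag{2}$$

Multiply (2) by $\varphi(t)-\varphi(t+1)\ge0$ and sum over $t$. The middle term becomes $\mathbb E\,\varphi(t_v)$. The right side becomes $\sum_i b(i)\varphi(i)=\sum_e\mathbb E\,\varphi_e(t'_u)$. Summation by parts turns the left side into

$$\sum_i b(i)\Bigl(\varphi(i)-\sum_{j\ge1}\bigl(g(j-1)-g(j)\bigr)\varphi(i+j)\Bigr)\ \ge\ r(z)\sum_i b(i)\varphi(i).\qquad\square$$

Let $\mathcal P_v$ be the set of simple paths ending at $v$ whose first vertex, and no other vertex, is in $S$. For a path $P$ with edges $e_1,\dots,e_\ell$, put $|P|=\ell$, $D_i=d_{e_1}+\dots+d_{e_i}$, and

$$w_P(\varphi)=\mathbb E\Bigl[\varphi(D_\ell)\prod_{i=1}^{\ell}q_{e_i}(D_i)\Bigr].$$

**Lemma 2.** *For every vertex $v$ and every $z$-decreasing $\varphi$,*

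$$\sum_{P\in\mathcal P_v}w_P(\varphi)\prod_{j=0}^{|P|-1}r(z\rho^j)\ \le\ \mathbb E\,\varphi(t_v)\ \le\ \sum_{P\in\mathcal P_v}w_P(\varphi).$$

*Proof.* We use induction on the number of vertices, for all $z$ at once. If $v\in S$, all three quantities equal $\varphi(0)$. Otherwise apply Lemma 1, and then the induction hypothesis to $G-v$, $u$, and the $z\rho$-decreasing function $\varphi_e$. Each $P\in\mathcal P_v$ is uniquely a path $P'$ in $G-v$ followed by an edge $e$, and $w_P(\varphi)=w_{P'}(\varphi_e)$. $\square$

In the TV-LT model we may take $r\equiv1$, so Lemma 2 holds with equality. The choice $\varphi(t)=\mathbf 1[t\le T]$ therefore gives $\bar\sigma_T(S)=\sum_v\sum_{P\in\mathcal P_v}w_P(\varphi)\ge\sigma_T(S)$.

For the lower bound, apply Lemma 2 to $\psi(t)=z^t\mathbf 1[t\le T]$. We have $z^T\varphi\le\psi\le\varphi$, and only paths with at most $T$ edges contribute. This proves the displayed bound of Theorem 1. Its last assertion follows from $r(z\rho^j)\ge r(z)$. $\square$

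## 4 Greedy Algorithm under Fading Memory

Ohsaka et al. [18, Theorems 2 and 5] show that $\bar\sigma$ is monotone and submodular. Their extension of IMM [21] maximizes it within the ratio $1-1/e-\epsilon$, with probability at least $1-n^{-\ell}$, in expected time $O((k+\ell)(m+m^2/n)\epsilon^{-2}\log^2n)$.

Submodularity can also be read off Lemma 2. Let each vertex select at most one incoming edge, choosing $e$ with probability $q_e(0)$, and give that edge a uniform mark in $[0,q_e(0))$. Follow the selected edges backward from $v$ without repeating a vertex. Call a vertex on this walk *good* if, on its path to $v$, the mark of every $e_i$ is below $q_{e_i}(D_i)$. The good vertices form an initial segment of the walk. Hence the probability that $S$ contains one is exactly the path sum for $v$, and $\bar\sigma$ is a coverage function.

We run this algorithm unchanged. An instance has *horizon* $T$ if $q_e(t)=0$ for all $e$ and $t>T$, or if it has unit delays and no path with more than $T$ edges.

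**Theorem 2.** *With the above time and success probability, the algorithm achieves the ratio $(1-1/e-\epsilon)R$ for $\sigma$, where $R$ is as follows.*

*(a) With horizon $T$, $R=\kappa^T$.*

*(b) With decay factor $\rho<1$,*

$$R=\Pi(\rho)\max\Bigl\{g(\infty),\frac1{2e(T+1)}\Bigr\},\qquad T=\Bigl\lceil\frac{\ln n}{\ln(1/\rho)}\Bigr\rceil.$$

*With unit delays one may instead take $T=\lceil2\sqrt{\ln n/\ln(1/\rho)}\,\rceil$.*

*(c) With unit delays and $\sum_{e=(u,v)}q_e(t)\le1/(t+1)$ for all $v$ and $t$, $R=n^{-O(1/\log\log n)}$.*

*Proof.* Since $\sigma\le\bar\sigma$, it suffices to show $\sigma(S)\ge R\bar\sigma(S)$ for every nonempty $S$. In (a) we have $\bar\sigma=\bar\sigma_T$, and Theorem 1 applies.

For the other cases, suppose $\sum_{e=(u,v)}q_e(t)\le\alpha(t)\le1$. In the TV-LT model (2) holds with equality, so

$$\bar\sigma(S)-\bar\sigma_T(S)\le n\alpha(T).$$

With unit delays, the paths with $i$ edges ending at a given vertex have total weight at most $\alpha(1)\cdots\alpha(i)$. Hence we also have

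$$\bar\sigma(S)-\bar\sigma_T(S)\le n^2\alpha(1)\cdots\alpha(T).$$

If either bound is at most 1, then $\bar\sigma_T(S)\ge\bar\sigma(S)/2$, because $\bar\sigma_T(S)\ge1$.

In (b) this holds with $\alpha(t)=\rho^t$ and the stated values of $T$. Apply Theorem 1 with $z=T/(T+1)$, using $z^T\ge1/e$, $r(z)\ge1/(T+1)$, and $r(z\rho^j)\ge r(\rho^j)$. This gives the second term of the maximum. Taking $z=1$ and $T\to\infty$ gives the first.

In (c), take the least $T$ with $(T+1)!\ge n^2$. Then $T=O(\log n/\log\log n)$, and we obtain $R=4^{-T}/2$. $\square$

Comparing the sum $-\ln\Pi(\rho)$ with an integral shows that, as $\rho\to1$,

$$\Pi(\rho)=\exp\Bigl(-\frac{I+o(1)}{1-\rho}\Bigr),\qquad I=\int_0^1\frac{-\ln r(z)}{z}\,dz\le\frac{\pi^2}{6}. \tag{3}$$

Here $I>0$ for every nonconstant kernel. The next section shows that this exponential dependence, including the constant $I$, cannot be avoided.

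## 5 Hardness of Approximation

### 5.1 Statements and Proof Idea

In this section $g$ is a fixed nonconstant kernel whose values $g(j)$ are rational and computable in time polynomial in $j$. Implicit constants may depend on $g$. Let $s$ be the least index with $g(s)<1$, and put $\delta=1-g(s)$.

Let $\alpha$ be a nonincreasing function with rational values in $(0,1]$. A *uniform instance with profile $\alpha$* is an acyclic graph with $d_e=1$, $g_e=g$, and $q_{uv}(t)=\alpha(t)/d^-(v)$. Its *depth* is the largest number of edges on a path.

**Theorem 3.** *There is a constant $C=C(g)$ such that each of the following is NP-hard to achieve on uniform instances.*

*(a) The ratio $CT^3\kappa^T$, for $\alpha\equiv1$ and depth at most $T$, where $T$ is any sufficiently large fixed integer.*

*(b) The ratio $(1-\rho)^{-C}\Pi(\rho)$, for $\alpha(t)=\rho^t$, where $\rho<1$ is any fixed rational sufficiently close to 1.*

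*(c) The ratio $n^{-1/(C\ln\ln n)}$, for $\alpha(t)=1/(t+1)$.*

*(d) Any positive constant ratio, if $g(\infty)=0$ and $\alpha(t)=\rho^t$ for a fixed rational $\rho\in(0,1]$.*

By Theorems 2(b) and 3(d), unless NP = RP, exponential decay admits a randomized constant-factor approximation if and only if $g(\infty)>0$.

**Theorem 4.** *For every $\epsilon>0$, it is NP-hard to achieve the ratio $n^{-1+\epsilon}$ on uniform instances with $\alpha\equiv1$ and depth $O_\epsilon(\log n)$.*

The proofs rest on the fact that forgetting can subtract. A vertex that has resisted a strong early input ignores later inputs unless they restore its potential to the earlier peak. We use this to produce a late *signal* exactly when the seeds solve a hard problem.

The early input also causes activations regardless of the answer, which we call *noise*. We then pass both through a chain tuned to the known shape of the noise. Relative to the signal, the chain suppresses the noise at essentially the fastest rate that Theorem 1 permits.

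### 5.2 Circuits and Their Realization

A *circuit* on $x\in\{0,1\}^N$ is an acyclic network of gates joined by wires with positive rational weights $w_{uv}$. Each gate $v$ emits a sequence $a_v(t)$. The source gate $i$ emits $\alpha(1)x_i$ at time 1 and nothing else. Any other gate receives

$$b_v(t)=\alpha(t)\sum_u w_{uv}a_u(t-1),$$

has potential $\sum_{i\le t}g(t-i)b_v(i)$, and emits the increments of the running maximum of this potential. We write $F_v(t)=\sum_{i\le t}a_v(i)$.

Sources have depth 1 and *scale* $Z_i=1$. Any other gate has depth one more than its deepest predecessor, and scale $Z_v=\sum_u w_{uv}Z_u$. Some gates without outgoing wires are designated as outputs.

A chain of unit-weight wires from source $i$ yields a gate that emits $\alpha(1)\cdots\alpha(t-1)x_i$ at time $t-1$. Using such chains, we can deliver any linear form in $x$ with nonnegative rational coefficients to any gate at any time $t\ge2$. We call this a *pulse*.

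**Lemma 3.** *Consider a circuit with $J$ wires and depth at most $T$. Given $k$, $M$, and $\eta>0$, put $W=\lceil(3^T(4J+k)/\eta)^2\rceil$. There is a uniform instance of depth at most $T$, consisting of $N$ input vertices, $M$ copies of each output gate, and at most $JW$ other vertices, with the following property.*

*Let $S$ contain at most $k$ noninput vertices, and let $x$ be its indicator on the inputs. For every $t$, each nonseed copy of an output $v$ is active by time $t$ with probability within $\eta$ of $F_v(t)/Z_v$.*

*The instance can be constructed in time polynomial in $W$, $M$, and the size of the circuit.*

*Proof.* For a wire $e=(u,v)$, put $\pi_e=w_{uv}Z_u/Z_v$. These numbers sum to 1 over the wires into $v$. Create a group $V_e$ of $\lceil\pi_eW\rceil$ copies of $u$. A copy of source $i$ has a single incoming edge, from input $i$. A copy of any other gate $v$ has an incoming edge from every vertex of every group $V_e$ with $e$ entering $v$.

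All copies of $v$ have the same potential. Let $\hat F_v$ be its running maximum, and put

$$\mathrm{err}_v=\sup_t|\hat F_v(t)-F_v(t)/Z_v|.$$

This error is zero for sources. Define

$$\xi_e=\sup_{0\le y\le1}\Bigl|\,|\{u'\in V_e:\theta_{u'}\le y\}|-y|V_e|\,\Bigr|,\qquad \zeta=\frac{\sum_e\xi_e+k+2J}{W}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that $\Pr[\xi_e>y\sqrt{|V_e|}]\le2e^{-2y^2}$. Thus $\mathbb E\xi_e\le2\sqrt W$ and $\mathbb E\zeta\le(4J+k)/\sqrt W$.

Consider the fraction of in-neighbors of a copy of $v$ that are active by time $t$. It differs from $\sum_{e=(u,v)}\pi_eF_u(t)/Z_u$ by at most $\max_u\mathrm{err}_u+\zeta$, where $u$ ranges over the predecessors of $v$. The three terms in $\zeta$ account for thresholds, seeds, and rounding.

The coefficients $g(t-i)\alpha(i)$, for $1\le i\le t$, lie in $[0,1]$ and have total variation at most 2. Summation by parts therefore gives

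$$\mathrm{err}_v\le3\bigl(\max_u\mathrm{err}_u+\zeta\bigr).$$

Consequently $\mathbb E\,\mathrm{err}_v\le3^T\mathbb E\zeta\le\eta$. A nonseed copy is active by time $t$ with probability $\mathbb E\hat F_v(t)$, which proves the lemma. $\square$

### 5.3 Evaluating a Quadratic Polynomial

Call a nonzero rational polynomial $Q(x)=\sum_{i<j}c_{ij}x_ix_j+\sum_ic_ix_i$ *normalized* if the absolute values of its coefficients sum to at most 1. Write $Q_+=\max\{Q,0\}$ and $\Lambda=4/\delta^3$.

**Lemma 4.** *Let $Q$ be normalized, and let $\tau\ge2$ satisfy*

$$\alpha(\tau+3s)\ge(1-\delta/2)\alpha(\tau). \tag{4}$$

*There are a linear form $\lambda(x)\le\Lambda$ with nonnegative coefficients and a circuit of depth at most $\tau+3s$, with $\mathrm{poly}(N,\tau)$ wires, whose output emits $\lambda(x)$ at time $\tau$, emits $Q_+(x)$ at time $\tau+3s$, and emits nothing else.*

*Proof.* Put $t^*=\tau+3s$. We use two kinds of auxiliary gates.

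The first kind receives pulses $x_i$ and $x_j$, spaced $s$ rounds apart. Checking the four Boolean inputs shows that it emits $x_i$ and then $x_j-\delta x_ix_j$.

The second kind also receives the pulse $(1-g(2s))x_i+\delta x_j$ after $s$ further rounds. This brings its potential to $x_i+x_j$, so its third emission is $\delta x_ix_j$.

For each $c_{ij}<0$ create a gate of the first kind, and for each $c_{ij}>0$ a gate of the second kind. Time each so that its last emission is at $t^*-1$, and wire it to the output with a weight $w_{ij}$. In the potential of the output at time $t^*$, the coefficient of $x_ix_j$ is, respectively,

$$-w_{ij}\delta\alpha(t^*)\qquad\text{or}\qquad w_{ij}\delta\bigl(\alpha(t^*)-g(s)\alpha(t^*-s)\bigr).$$

By (4), we can make it equal to $c_{ij}$ with $0<w_{ij}\alpha(\tau)\le2|c_{ij}|/\delta^2$.

These wires deliver nothing before time $\tau+s$. In total they deliver at most

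$$\mu(x)=\frac{2}{\delta^2}\sum_{i<j}|c_{ij}|(x_i+x_j).$$

Their contribution to the potential at $t^*$ is $\sum c_{ij}x_ix_j+\mu'(x)$, where $\mu'$ is linear and $0\le\mu'\le\mu$ coefficientwise.

Set $\lambda(x)=(\mu(x)+\sum_i|c_i|x_i)/\delta\le\Lambda$. Give the output the pulse $\lambda(x)$ at time $\tau$, and the pulse

$$(1-g(3s))\lambda(x)-\mu'(x)+\sum_ic_ix_i$$

at time $t^*$. The latter has nonnegative coefficients because $1-g(3s)\ge\delta$.

The potential equals $\lambda$ on $[\tau,\tau+s)$. It is at most $(1-\delta)\lambda+\mu\le\lambda$ on $[\tau+s,t^*)$. It equals $\lambda+Q$ at $t^*$ and never increases afterward. $\square$

### 5.4 Suppressing the Noise

Write $1/r(z)=\sum_{i\ge0}U_iz^i$. Then $U_0=1$ and $U_i=\sum_{j=1}^i(g(j-1)-g(j))U_{i-j}$. Hence $0\le U_i\le1$ and $U_s=\delta$. Since $r(z)=(1-z)\sum_jg(j)z^j$, the convolution $g*U$ is identically 1. A gate that receives $U*p$, for a sequence $p\ge0$, therefore has potential $\sum_{i\le t}p(i)$ and emits $p$.

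Fix $h\ge1$ and $\tau\ge2$, and put $T=\tau+3s+h$. For a sequence $\mathbf m=(m_0,\dots,m_{h-1})$ of nonnegative integers, define

$$\tau_j=\tau+h-j-\sum_{i\ge j}m_i\qquad(0\le j\le h).$$

Call $\mathbf m$ *admissible* if every $\tau_j\ge2$.

**Lemma 5.** *Under the assumptions of Lemma 4, there is a circuit of depth at most $T$, with $\mathrm{poly}(N,T)$ wires, whose output emits $\lambda(x)$ at one time $\tau_0<T$, emits $\Gamma Q_+(x)$ at time $T$, and emits nothing else. Here*

$$\Gamma\ \ge\ \frac1T\sum_{\mathbf m\ \mathrm{admissible}}\ \prod_{j=0}^{h-1}U_{m_j}\frac{\alpha(T-j)}{\alpha(\tau_{j+1}+1)}, \tag{5}$$

*and the output has scale $Z\le(T/\alpha(T))^{O(T)}$.*

*Proof.* Fix $\tau_0\in[2,\tau+h]$. Define nonnegative sequences $p_j$, supported on $[2,T-j]$, by

$$p_0(t)=\mathbf 1[t=\tau_0],\qquad p_{j+1}(t)=\frac{(U*p_j)(t+1)}{\alpha(t+1)}\quad(2\le t\le T-j-1).$$

Create a chain $v_{h-1}\to\dots\to v_0$ of unit-weight wires, with output $v_0$, and connect it as follows.

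- Give each $v_j$ the pulse $p_j(2)\lambda(x)$ at time 2.
- Wire the output of Lemma 4 to $v_{h-1}$ with weight $p_h(\tau)$.
- For each $t\in[2,T-h]$ other than $\tau$, give $v_{h-1}$ the pulse $\alpha(t+1)p_h(t)\lambda(x)$ at time $t+1$.

We claim that $v_j$ receives $\lambda(x)(U*p_j)(t)$ at each time $t\le T-j$, an additional amount

$$E_j=Q_+(x)\,p_h(\tau)\prod_{i=j}^{h-1}\alpha(T-i)$$

at time $T-j$, and nothing later. This holds for $j=h-1$ by construction. If it holds for $j$, the potential of $v_j$ is nondecreasing through time $T-j$ and nonincreasing afterward. Thus $v_j$ emits $\lambda(x)p_j$, plus $E_j$ at time $T-j$. The recursion for $p_j$ then gives the claim for $j-1$.

The output therefore has the stated form, with $\Gamma=p_h(\tau)\prod_{j<h}\alpha(T-j)$. Expand the recursion, writing $m_j=\tau_{j+1}+1-\tau_j$. This expresses $\Gamma$ as the part of the sum in (5) with the chosen value of $\tau_0$; the constraints $\tau_j\le T-j$ hold automatically. Choosing the best $\tau_0$ proves (5).

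Finally, $p_j(t)\le(T/\alpha(T))^j$, and a pulse adds at most $\alpha(T)^{-T}$ times its coefficient sum to the scale. This gives the bound on $Z$. $\square$

**Lemma 6.** *The parameters can be chosen so that (4) and the following bounds hold.*

*(a) For $\alpha\equiv1$, $\tau=2$, and all large $h$: $\Gamma=\Omega(\kappa^{-h}/h^3)$ and $\Gamma\lambda(\mathbf 1)\le Z=O(\kappa^{-h})$.*

*(b) For $\alpha(t)=\rho^t$ with $\rho<1$ close to 1: $\Gamma\ge(1-\rho)^{O(1)}/\Pi(\rho)$.*

*(c) For $\alpha(t)=1/(t+1)$ and all $h$: $T=O(h)$ and $\Gamma\ge(1+\delta)^{h/2}/T$.*

*Proof.* (a) A sequence is admissible when all suffix sums of the numbers $1-m_j$ are nonnegative. Every sequence with $\sum m_j\le h$ has a cyclic shift with this property. Hence

$$\Gamma\ge\frac1{Th}\sum_{m_0+\dots+m_{h-1}\le h}\ \prod_jU_{m_j}.$$

Let $z$ attain $\kappa=zr(z)$. Let $X$ be the sum of $h$ independent variables that take the value $i$ with probability $r(z)U_iz^i$. The last sum equals

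$$r(z)^{-h}\,\mathbb E\bigl[z^{-X}\mathbf 1[X\le h]\bigr]. \tag{6}$$

Each variable has mean $-zr'(z)/r(z)$. By the optimality of $z$, this mean is at most 1, and it equals 1 if $z<1$.

If $z=1$, Markov's inequality gives $\Pr[X\le h]\ge1/(h+1)$. If $z<1$, the variance is finite and positive, and 0 is in the support. The lattice local limit theorem [6] then gives $\Pr[h-d<X\le h]=\Omega(h^{-1/2})$, where $d$ is the greatest common divisor of the support. In both cases (6) is $\Omega(\kappa^{-h}/h)$, which gives the bound on $\Gamma$.

Let $Z'$ be the scale of the output of Lemma 4, so that $\lambda(\mathbf 1)\le Z'=O(1)$. Since $\Gamma=p_h(2)$,

$$Z=\Gamma Z'+\lambda(\mathbf 1)\Bigl(\sum_{j<h}p_j(2)+\sum_{t=3}^{2+3s}p_h(t)\Bigr).$$

The recursion gives $\sum_tp_j(t)z^t\le\kappa^{-j}$. As $\kappa<1$, both bounds on $Z$ follow.

(b) Condition (4) holds for $\rho$ close to 1. Let $h$ be least with $\rho^h\le(1-\rho)/2$, and put $\tau=2+\lceil2(1-\rho)^{-3}\rceil$. Then $T=O((1-\rho)^{-3})$ and $\rho^h\ge(1-\rho)/4$. The summand in (5) equals

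$$\rho^{3sh}\prod_jU_{m_j}\rho^{jm_j}.$$

Restrict to $m_0=0$. Without the admissibility constraint, the products sum to $\prod_{j=1}^{h-1}1/r(\rho^j)$. This is at least $1/(2\Pi(\rho))$, because

$$\prod_{j\ge h}r(\rho^j)\ge1-\frac{\rho^h}{1-\rho}\ge\frac12.$$

Normalize the products to a probability distribution. Since $U_i\le1$ and $U_0=1$,

$$\mathbb E\sum_jm_j\le\sum_{j\ge1}\frac{\rho^j}{(1-\rho^j)^2}\le(1-\rho)^{-3}.$$

By Markov's inequality, at least half of the mass has $\sum m_j\le\tau-2$ and is admissible. Thus $\Gamma\ge\rho^{3sh}/(4T\Pi(\rho))$.

(c) Take $\tau=C_0h$ for a large integer constant $C_0$. All sequences in $\{0,s\}^h$ are admissible. Every ratio of values of $\alpha$ that they contribute to (5), as well as the ratio in (4), is at least $(C_0-s)/(C_0+3s+1)$. Choose $C_0$ so that this is at least $(1+\delta)^{-1/2}\ge1-\delta/2$. The products $\prod_jU_{m_j}$ over these sequences sum to $(1+\delta)^h$, and the bound follows. $\square$

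### 5.5 Proof of Theorem 3

There is a constant $\gamma>0$ for which the following problem is NP-hard [1, 2]. Given a graph $H$ with $N'$ vertices and maximum degree 3, and an integer $0\le b\le N'$, distinguish independence number at most $b$ from independence number at least $b+4\gamma N'$.

Define a normalized polynomial in $N=N'+1$ variables by

$$Q(x)=\frac1{4N'}\Bigl(\sum_{i=1}^{N'}x_0x_i-\sum_{ij\in E(H)}x_ix_j-bx_0\Bigr). \tag{7}$$

The size of a vertex set minus the number of edges it induces is at most the independence number. So $Q\le0$ everywhere in the first case. In the second case, $Q(x)\ge\gamma$ for some $x$.

*Parts (a)–(c).* Apply Lemma 5 to $Q$. Realize the circuit by Lemma 3 with $k=N$, $\eta=1/Z$, and $M=\lceil Z(n_0+k)\rceil$, where $n_0$ counts the vertices other than output copies. Every set $S$ of at most $k$ seeds with $Q(x)\le0$ satisfies

$$\sigma(S)\le n_0+k+\frac{M(\Lambda+1)}Z\le\frac{M(\Lambda+2)}Z.$$

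An input set with $Q(x)\ge\gamma$ has spread at least $M(\gamma\Gamma-1)/Z$. When such a set exists, any algorithm with ratio above $(\Lambda+2)/(\gamma\Gamma-1)$ must return a set with $Q(x)>0$. This can be checked directly. Thus, for large $\Gamma$, a ratio $O(1/\Gamma)$ is NP-hard, provided the construction has polynomial size.

For (a) and (b), use the corresponding parts of Lemma 6. In (b), equation (3) shows that $\Gamma$ is large. In both cases $T$ is a constant, so the size is polynomial.

For (c), take $h=\lceil\ln N/\ln\ln N\rceil$. Then $Z\le\exp(O(h\log h))$, so $N\le n\le N^{O(1)}$, while $\Gamma=\exp(\Omega(h))$.

*Part (d).* We use Label Cover [2, 7, 19]. An instance is a biregular bipartite graph with sides $V_1,V_2$ and maps $f_{vw}:\Sigma\to\Sigma$ on its edges. A labeling satisfies $vw$ if $f_{vw}$ maps the label of $v\in V_1$ to that of $w\in V_2$. For every $\nu>0$, there is an alphabet $\Sigma=\{0,\dots,|\Sigma|-1\}$ for which it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\nu^2$ of the edges can be satisfied.

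Fix $\nu<1/2$, and choose $s'$ with $|\Sigma|g(s')\le\nu$. Use variables $x_{w,j}$ for $w\in V_2$ and $j\in\Sigma$, and the budget $k=|V_2|$. For each $v\in V_1$ create an output gate. For each $i\in\Sigma$, give it at time $2+is'$ the pulse $\lambda_{v,i}(x)$, the average of $x_{w,f_{vw}(i)}$ over the neighbors $w$ of $v$.

All outputs have the same constant scale $Z$. The total emission of $v$ lies between $\max_i\lambda_{v,i}$ and $\max_i\lambda_{v,i}+\nu$. Let $\mathrm{val}(x)$ be the average of $\max_i\lambda_{v,i}(x)$ over $v$. Lemma 3, with $\eta=\nu/(2Z)$ and a large polynomial $M$, gives

$$\mathrm{val}(x)-\nu\ \le\ \frac{Z\sigma(S)}{M|V_1|}\ \le\ \mathrm{val}(x)+2\nu.$$

A satisfying labeling gives $\mathrm{val}(x)=1$. In the other case, view $x$ as assigning a list of labels to each $w$, with average length at most 1. Lists longer than $1/\nu$ meet at most a fraction $\nu$ of the edges. Label each $v$ by its maximizing $i$, and each $w$ with a nonempty list by a random member of it. In expectation this satisfies at least a fraction $\nu(\mathrm{val}(x)-\nu)$ of the edges. Hence $\mathrm{val}(x)\le2\nu$.

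On a satisfiable instance, an algorithm with ratio $8\nu$ returns a set with $\mathrm{val}(x)\ge8\nu(1-\nu)-2\nu>2\nu$. It therefore distinguishes the two cases. $\square$

### 5.6 Proof of Theorem 4

A single circuit is too large to give the exponent $1-\epsilon$, since its internal vertices also count toward the spread. We instead combine many small circuits. Throughout, $\alpha\equiv1$, so the dynamics are invariant under time shifts.

**Lemma 7.** *For a normalized $Q$ and all small $\eta>0$, there is a uniform instance, called a gadget, with $N$ inputs, one output vertex, $(N/\eta)^{O(1)}$ vertices, and depth at most $T=O(\log(1/\eta))$. Suppose that the inputs indicated by $x$ are activated at a common time $t$, the other inputs are never activated, and the gadget has no other seed. Then, with $\beta=\Omega(1/\log^3(1/\eta))$, the output is activated*

- *at time $t+T$ with probability at least $\beta Q_+(x)-\eta$;*
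- *at any other time with total probability at most $\eta$;*
- *with total probability at most $\eta$, if $Q(x)\le0$.*

*Proof.* In Lemma 6(a), choose $h=O(\log(1/\eta))$ such that $\Gamma\ge4/\eta$. Then $\lambda(x)/Z\le\eta/4$ and $\Gamma/Z=\Omega(h^{-3})$. Apply Lemma 3 with $k=0$, $M=1$, and error $\eta/4$. $\square$

*Construction.* Let $Q$ be as in (7). Set $k=N$, $B=k^3$, $K=k^6$, and $\eta=K^{-3}$. Let $L$ be a constant, and assume that $N$ is large. Arrange *blocks* in a complete $B$-ary tree of height $L$. Each block has $K$ *terminals*.

- The root contains $N$ input vertices and $K$ gadgets for $Q$ that share these inputs. Their outputs are its terminals.
- Every other block contains a gadget for $x_1x_2$ on each pair of terminals of its parent. Each of its own terminals has an incoming edge from all $\binom K2$ gadget outputs.

This is a uniform instance of depth $O(\log n)$. Each block has at most $K^{C_1}$ vertices, where $C_1$ depends only on $g$. Hence $B^L\le n\le2B^LK^{C_1}$.

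*Large Spread.* Seed an input set with $Q(x)\ge\gamma$. Call a block *$f$-synchronous* if at least $fK$ of its terminals are activated at a common time and no terminal is activated at any other time.

By Lemma 7 and the Chernoff bound, the root is $(\beta\gamma/4)$-synchronous with probability $1-o(1)$.

Suppose that a block is $f$-synchronous with $f\ge1/\mathrm{polylog}(K)$, and consider a child. With probability $1-o(1)$, no gadget output in the child is activated at a wrong time, since $K^2\eta=o(1)$. With probability $1-o(1)$, at least a fraction $\beta f^2/4$ of these outputs are activated at the right time. The child is then $(\beta f^2/8)$-synchronous with probability $1-o(1)$.

As $L$ is constant, $f$ remains at least $1/\mathrm{polylog}(K)$ along any root-to-leaf path. Every leaf block thus has an active terminal with probability at least $1/2$, and

$$\sigma(S)\ge B^L/2. \tag{8}$$

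*Small Spread.* Let $S$ be any set of at most $k$ vertices whose input indicator satisfies $Q(x)\le0$. Call a block *live* if some terminal is ever active, and *calm* if at most $2k$ terminals are ever active.

At most $k$ root gadgets contain a noninput seed. The outputs of the others are activated independently, each with probability at most $\eta$. So the root is calm except with probability at most $(K\eta)^k\le2^{-k}$.

Condition on the activation times in a calm block and its ancestors, and consider a child. At most $\binom{2k}2+k=2k^2$ of its gadgets have two active inputs or contain a noninput seed. Each remaining gadget has at most one active input, so Lemma 7 applies to it whatever the timing. These gadgets activate their outputs independently, each with probability at most $\eta$.

Except with probability $(K^2\eta)^k\le2^{-k}$, at most $3k^2$ gadget outputs are therefore activated. In that case, a nonseed terminal can be activated only if its threshold is at most $12k^2/K^2$. This has two consequences.

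1. The child fails to be calm with probability at most $2^{-k}+(12k^2/K)^k\le2^{1-k}$.
2. If the child contains no seed, it is live with probability at most $2^{-k}+12k^2/K\le1/(2B)$.

Let $\mathcal E$ be the event that all blocks are calm. By the first consequence, $\Pr[\mathcal E]\ge1-n2^{1-k}$.

Call the root and the blocks containing seeds *marked*. There are at most $k+1$ of them. An unmarked block can contain an active vertex only if its parent is live. Consider a block at distance $d$ below its nearest marked ancestor. By the second consequence, the probability that it is live and $\mathcal E$ holds is at most $(2B)^{-d}$. The expected number of live blocks, counted on $\mathcal E$, is therefore at most $2(k+1)$.

Every active vertex lies in a marked block or in a child of a live block. Since $n$ is polynomial in $k$,

$$\sigma(S)\le(k+1)(1+2B)K^{C_1}+n^22^{1-k}\le K^{C_1+1}. \tag{9}$$

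The quotient of the bounds (8) and (9) is at least $n/(4K^{2C_1+1})$. As $n\ge K^{L/2}$, it exceeds $n^{1-\epsilon}$ for a sufficiently large constant $L$. An algorithm with ratio $n^{-1+\epsilon}$ must therefore return a set with $Q(x)>0$ whenever some $x$ has $Q(x)\ge\gamma$. This decides the gap problem of Sect. 5.5. $\square$

## 6 Conclusions

The tractability of the LT model depends on perfect memory. Every nonconstant, efficiently computable rational kernel makes influence maximization almost as hard to approximate as possible. Time decay counteracts this, and exponential decay at any fixed rate reduces the loss to at most a logarithmic factor. For such kernels, the greedy algorithm that ignores forgetting has the best possible exponential dependence on both the horizon $T$ and the time scale $1/(1-\rho)$.

Two questions remain open. When $g(\infty)=0$ and the decay is exponential, we exclude constant ratios but do not determine the correct dependence on $n$. Our lower bounds also use directed graphs and deterministic delays, so undirected networks or memoryless delays may permit better guarantees.
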